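# A short proof that t-closeness bounds discrimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ruggieri proved that a t-close table is $bd_f(t)$-protective for seven discrimination measures $f$. His setting has a binary group attribute and a binary decision. The decision is the sensitive attribute, all other attributes are quasi-identifiers, and closeness is measured by variational distance. We give a shorter, self-contained proof in the same setting and with the same bounds. One summation places all the relevant decision rates in one interval, and the three-term bound on the difference measures turns out to be the length of that interval. No auxiliary lemma or case analysis on signs is needed. We also show that none of the non-trivial bounds can be improved when $t>0$ and the overall rate of negative decisions is in $(0,1)$, both being rational.

**Keywords.** t-closeness, α-protection, discrimination measures, mediant inequality.

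## 1 Introduction

A table of past decisions can harm the people it describes in two ways. It can reveal a confidential value to someone who knows a person's other characteristics. The t-closeness model [4] limits this risk by requiring each group of indistinguishable records to resemble the whole table. It can also contain contexts, such as the applicants for one type of loan, in which a protected group is refused much more often than others. The α-protection model [8] limits this risk by capping a discrimination measure in every context.

Ruggieri [7] showed that the first guarantee yields the second, when the decision is treated as the sensitive attribute and all other attributes as quasi-identifiers. Anonymization algorithms can therefore be adapted to control discrimination. His result has three parts: Theorem 10 for difference measures, Corollary 14 for contexts with disjunctions, and Theorem 15 for ratio measures. The central bound is

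$$\min\{2t,\; t+\hat p_-,\; 1\}, \qquad \hat p_-=\min\{p_-,1-p_-\},$$

where $p_-$ is the overall rate of negative decisions. In [7], the terms of this minimum are established one at a time, after a lemma on generalization.

We observe that the minimum is a single quantity, *the length of the interval* $[p_--t,\,p_-+t]\cap[0,1]$. It is then enough to show that the rates being compared lie in this interval, which takes one summation. All three parts of the result follow together. The summation is classical, and the interval already occurs in the treatment of ratios in [7]. Our contribution is the identity for its length and the resulting shorter proof.

Sects. 2 and 3 give the definitions. Sect. 4 proves the theorem and then examines its sharpness. Sect. 5 compares the argument with earlier ones, and Sect. 6 concludes.

## 2 Preliminaries

We work in the setting of [7]. A table $\mathcal R$ is a finite, non-empty collection of tuples with three kinds of attributes:

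- any number of *potentially non-discriminatory* (PND) attributes;
- one *potentially discriminatory* (PD) attribute, with values *protected* and *unprotected*;
- one *decision* attribute, with values $+$ and $-$.

For a set $S$ of tuples, $neg(S)$ counts those with decision $-$. The *rate* of a non-empty $S$ is $r(S)=neg(S)/|S|$, and $p_-=r(\mathcal R)$.

The quasi-identifiers are the PND attributes and the PD attribute, and the sensitive attribute is the decision. A *q-block* is a class of the partition of $\mathcal R$ by equality on all quasi-identifiers. For a binary sensitive attribute, t-closeness under variational distance reads as follows.

**Definition 1.** For $t\ge 0$, the table is *t-close* if $|r(Q)-p_-|\le t$ for every q-block $Q$.

## 3 Discrimination measures and protection

**Definition 2.** A *context* is a non-empty set $C$ of tuples selected by a condition on the PND attributes alone. Its protected and unprotected parts are $C_1$ and $C_2$. We write $p=r(C)$, $p_1=r(C_1)$ and $p_2=r(C_2)$, where an empty part is assigned the rate $p_-$.

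The convention for empty parts is the one adopted in [7, Sect. 3.3] to account for tokenism. The contexts considered in [7] are selected by *PND itemsets*, which are conjunctions of conditions $A=v$ on PND attributes. Its Corollary 14 also admits *disjunctive items* $A=v_1\vee\dots\vee A=v_n$. Definition 2 includes both kinds.

The difference measures of a context are

$$RD=p_1-p_2,\qquad ED=p_1-p,$$

and the ratio measures are

$$RR=\frac{p_1}{p_2},\quad ER=\frac{p_1}{p},\quad RC=\frac{1-p_1}{1-p_2},\quad EC=\frac{1-p_1}{1-p},\quad OR=\frac{p_1(1-p_2)}{p_2(1-p_1)}.$$

**Definition 3.** A context is *α-protective* w.r.t. a measure $f$ if $f\le\alpha$ on it. For $RC$ and $EC$, the requirement is $f\ge\alpha$. The table is *α-protective* if every context selected by a PND itemset is.

## 4 One interval for all measures

### 4.1 The theorem and its proof

Put
$$L=\max\{p_--t,\,0\},\qquad U=\min\{p_-+t,\,1\}.$$

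**Theorem 4** (Ruggieri [7]). *Let $\mathcal R$ be a t-close table in the setting of Sect. 2. In every context:*

*(a) $|RD|,\,|ED|\le\min\{2t,\;t+\hat p_-,\;1\}$;*

*(b) $RR,\,ER\le U/L$, if $L>0$;*

*(c) $RC,\,EC\ge (1-U)/(1-L)$, if $U<1$;*

*(d) $OR\le U(1-L)/\big(L(1-U)\big)$, if $L>0$ and $U<1$.*

*Proof.* Since rates lie in $[0,1]$, t-closeness says that every q-block $Q$ satisfies

$$L\,|Q|\;\le\; neg(Q)\;\le\; U\,|Q|. \tag{1}$$

Tuples in a q-block agree on all PND and PD attributes, so each of $C$, $C_1$, $C_2$ is a disjoint union of q-blocks. Adding (1) over these blocks and dividing by the size of the union gives

$$p,\;p_1,\;p_2\in[L,U]. \tag{2}$$

(An empty part has rate $p_-$, which is also in $[L,U]$.) Hence $|RD|,|ED|\le U-L$. A sum of two minima is the minimum of the pairwise sums, so

$$U-L=\min\{p_-+t,\,1\}+\min\{t-p_-,\,0\}=\min\{2t,\;t+p_-,\;t+1-p_-,\;1\}, \tag{3}$$

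which is the bound in (a). By (2), the numerators and denominators of $RR$ and $ER$ lie in $[L,U]$, and those of $RC$ and $EC$ lie in $[1-U,1-L]$. This gives (b) and (c), and (d) follows from $OR=RR/RC$. □

Theorem 4 is the full statement of [7]. Part (a) contains its Theorem 10 and Corollary 14, including the two-sided form obtained in the proof there. Since $1-U=\max\{1-p_--t,0\}$ and $1-L=\min\{1-p_-+t,1\}$, the bounds in (b)–(d) are exactly the functions $bd_f(t)$ of its Theorem 15. Thus the table is $bd_f(t)$-protective w.r.t. each measure.

The side conditions in (b)–(d) lose nothing. When one of them fails, the corresponding formula of [7] either has denominator $0$ or is the trivial lower bound $0$. When it holds, (2) shows that the measure is well defined.

**Example 5.** Let $p_-=0.3$. For $t=0.15$ the interval is $[0.15,0.45]$, so $|RD|\le 0.3=2t$ and $RR\le 3$. For $t=0.4$ it is $[0,0.7]$, so $|RD|\le 0.7=t+\hat p_-$. In general, the three terms of (a) are the length of the interval when it is cut at neither end, at one end, or at both ends.

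### 4.2 Sharpness

The proof treats $p$, $p_1$ and $p_2$ as unrelated points of $[L,U]$, although $p$ is an average of the other two. One might expect this to weaken the bounds for $ED$, $ER$ and $EC$. The next result, on which Theorem 4 does not depend, shows that it does not.

**Proposition 6.** *Fix rational values $p_-\in(0,1)$ and $t>0$. There are t-close tables with overall rate $p_-$ in which a context selected by a PND itemset has $p_1=U$, $p_2=L$, and $p$ arbitrarily close to $L$. Hence, whenever their side conditions hold, the bounds of Theorem 4 are attained for $RD$, $RR$, $RC$ and $OR$, and are approached arbitrarily closely for $ED$, $ER$ and $EC$.*

*Proof.* The assumptions give $L<p_-<U$. Take a rational $\varepsilon\in(0,1)$ and a single PND attribute $A$ with values $x$ and $y$. Form the following three q-blocks, where the positive integer $M$ is chosen so that all counts are integers.

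| $A$ | group | size | rate |
|---|---|---|---|
| $x$ | protected | $\varepsilon(p_--L)M$ | $U$ |
| $x$ | unprotected | $(U-p_-)M$ | $L$ |
| $y$ | protected | $(1-\varepsilon)(p_--L)M$ | $U$ |

The table has $(U-L)M$ tuples, of which
$$U(p_--L)M+L(U-p_-)M=p_-(U-L)M$$
are negative. Its overall rate is therefore $p_-$. It is t-close because $L$ and $U$ are within $t$ of $p_-$. In the context $A=x$ we have $p_1=U$ and $p_2=L$. The protected share of this context tends to $0$ with $\varepsilon$, so $p$ tends to $L$. Substituting these values into the measures, and using (3), gives the last claim. □

## 5 Related work

**The original proof.** The closest work is [7], to which Theorem 4 is due; an earlier workshop paper on the subject is [6]. We know of no later proof of the theorem. The table below lists the steps in [7] and what replaces them.

| Claim | Argument in [7] | Argument here |
|---|---|---|
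| $p_1,p_2$ are within $t$ of $p_-$ | Lemma 8: a weighted average over the extensions of an itemset | the sum of (1) |
| $\lvert RD\rvert\le 2t$ | triangle inequality | identity (3) |
| $\lvert RD\rvert\le t+p_-$ | two cases on the sign | identity (3) |
| $\lvert RD\rvert\le t+1-p_-$ | two more cases on the sign | identity (3) |
| bound on $ED$ | a second weighted average, reducing to $RD$ | $p$ is covered by (2) |
| disjunctive items | a modified proof of Lemma 8 | no extra step |
| ratio measures | the range of $p_1,p_2$ is refined to $[L,U]$ | (2) is already available |

Our derivation of (b)–(d) from the interval is the same as in [7]. There, however, the interval is introduced only after the difference bounds have been proved by other means. Starting from it, and computing its length, makes those arguments unnecessary. On sharpness, [7] gives an example with $p_-=t=1/2$ for the difference measures, together with experimental evidence. Proposition 6 covers all seven measures over the stated range of parameters.

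**Averaging over blocks.** The passage from (1) to (2) is the mediant inequality with its usual proof, which goes back at least to Cauchy [1]. In the privacy literature it appears as the generalization property of t-closeness, due to Li, Li and Venkatasubramanian [4].

**Intersectional fairness.** The same averaging principle shows that fairness on the finest groups passes to coarser ones. Foulds et al. [3] prove this for differential fairness, Morina et al. [5] for further ratio metrics, and Yang, Cisse and Koyejo [9] for quasiconvex constraints. Filippi, Zannone and Koshiyama [2] express worst-case parity through the difference and the ratio of the extreme group rates, which is close in spirit to our use of (2). These results do not start from t-closeness, and they do not give the bound in (a).

## 6 Conclusions

For a binary decision and a binary group attribute, the implication from t-closeness to α-protection rests on two facts. The inequalities (1) add over q-blocks, and the interval they define has length $\min\{2t,t+\hat p_-,1\}$. These facts give all seven bounds of [7], for every context definable from the PND attributes. For rational $p_-\in(0,1)$ and rational $t>0$, none of the non-trivial bounds can be improved. The sanitization algorithms and the NP-hardness result of [7] are separate contributions, which we have not revisited.
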